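\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}

\title{DILAND: A Short Proof of Convergence under Consistent Distance Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This correspondence gives a short, self-contained proof of the convergence theorem of Khan, Kar, and Moura for DILAND, a distributed sensor localization algorithm in $\mathbb{R}^m$ $(m\geq1)$. Suppose that (i)~each sensor lies in a nondegenerate simplex of $m+1$ neighbors, and not at a vertex; (ii)~the distance estimates converge almost surely (a.s.) to the true distances; and (iii)~communication is error free. We show that DILAND converges a.s.\ to the true locations for all nonnegative, nonsummable weights that are eventually at most one. This includes the vanishing weights of the original theorem, and also constant weights. The proof has two steps: a variance identity makes the exact system matrix a contraction in an explicit norm, and one scalar inequality then controls the error. For square-summable weights, a change of variables extends the result to independent link failures and independent zero-mean communication noise of bounded variance.
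\end{abstract}

\section{Introduction}\label{intro}
In sensor localization, a few nodes of a network, the \emph{anchors}, know their positions. The others, the \emph{sensors}, must infer theirs from distances to nearby nodes. Khan, Kar, and Moura~\cite{diloc} turned this into a linear problem. In their algorithm DILOC, a sensor picks $m+1$ neighbors that surround it and repeatedly averages their position estimates, using its barycentric coordinates as coefficients. Their algorithm DILAND~\cite{diland} handles noisy distances by recomputing the coefficients at each step from all the measurements so far. The main result of~\cite{diland}, Theorem~3 there, is that DILAND converges a.s.\ to the true locations if the distance estimates are consistent, the weights vanish but are not summable, and communication is error free.

The existing proof starts from the fact that the matrix $\mb P$ of sensor-to-sensor coefficients has spectral radius less than one, which~\cite{diloc} obtains from an absorbing Markov chain. It then invokes an abstract norm in which $\mb P$ contracts, proves that the iterates are bounded, and compares them with a noiseless copy of the algorithm. The last two steps both use a summation lemma from~\cite{kmr}.

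In this correspondence, we read the norm directly off the geometry. A sensor is the barycenter of its neighbors, so a strictly concave function is larger at the sensor than its average over those neighbors. Applied to $R^2-|\mb c|^2$, this says that $\mb P$ contracts a weighted maximum norm. We then measure the error from the true locations instead of from a second trajectory. The forcing term in the error equation does not involve the iterates, so there is no need to bound them first. The resulting proof, in Appendix~\ref{app}, uses no Markov chains, spectral theory, or summation lemma, and no convergence result of~\cite{diloc} or~\cite{diland}. It also gives an explicit contraction factor and shows that the weights need not vanish.

Section~\ref{pw} recalls the setting and the earlier work. Section~\ref{main} states the theorem and discusses it, Section~\ref{ex} works out an example, and Section~\ref{conc} concludes. The proofs are in the appendices.

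\section{Prior Work}\label{pw}
\subsection{Localization with Exact Distances (DILOC)}
Let $\kappa$ be the finite set of anchors and $\Omega$ the set of $M$ sensors. Node $n$ has true location $\mb c_n=(c_n^1,\ldots,c_n^m)$, and $|\cdot|$ denotes Euclidean length. Of the structural assumptions (A1)--(A5) of~\cite{diland}, our analysis needs only the third, which we write out with the definition of a triangulation set from~\cite[Sec.~II-A]{diloc}.

\textbf{(A3) Triangulation:} Each sensor $l$ has a set $\Theta_l$ of $m+1$ other nodes whose locations span a simplex of nonzero volume. The point $\mb c_l$ belongs to this simplex and is not one of its vertices.\footnote{The last clause is automatic when the nodes are distinct points. Coincident nodes are covered by the remark in Section~\ref{disc}.}

The barycentric coordinates $a_{ln}$, $n\in\Theta_l$, of sensor $l$ satisfy
\begin{equation}\label{bary}
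a_{ln}\geq0,\qquad \sum_{n\in\Theta_l}a_{ln}=1,\qquad \sum_{n\in\Theta_l}a_{ln}\mb c_n=\mb c_l .
\end{equation}
Put $a_{ln}=0$ for $n\notin\Theta_l$, and let $\mb P=\{a_{ln}\}_{l,n\in\Omega}$ and $\mb B=\{a_{lk}\}_{l\in\Omega,\,k\in\kappa}$. Collect the true $j$-th coordinates of the sensors in the column vector $\mb x^{j\ast}$, and those of the anchors in $\mb u^j$. The last identity in~\eqref{bary} becomes
\begin{equation}\label{fix}
\mb x^{j\ast}=\mb P\mb x^{j\ast}+\mb B\mb u^j,\qquad 1\leq j\leq m.
\end{equation}
DILOC is the fixed-point iteration for~\eqref{fix}.

\subsection{Related Arguments}
The closest work is~\cite{diland}, together with~\cite[Lemma~3]{diloc}. That lemma shows that every sensor has a path to an anchor, by examining the extreme points of the set of sensors that have none. Our Lemma~\ref{contr} is a quantitative use of the same convexity. Later developments are surveyed in~\cite{survey}, and~\cite{diao} gives a modified iteration for sensors outside the convex hull of their neighbors. We do not know of a later, shorter proof of the DILAND theorem.

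Our tools are classical. Quadratic comparison functions are standard in the error analysis of finite difference schemes, going back to Gerschgorin~\cite{gersch}. It is known in dynamic programming that a transient substochastic matrix contracts some weighted maximum norm; see, e.g.,~\cite{tseng}. The scalar recursion that ends our proof is also standard~\cite{polyak,xu}, and we solve it in place. That recursion alone would shorten the argument of~\cite{diland}, but the Markov chain analysis, the spectral radius bound, and the construction of a norm would remain. Our contribution is to replace all three by one identity, by weighting the norm with a quadratic function of the true locations.

\section{Localization with Consistent Distance Estimates}\label{main}
\subsection{Model for distance measurements}\label{model}
Let $\mb d^\ast$ list the true distances between pairs of nodes within the sets $\{l\}\cup\Theta_l$, and let $\overline{\mb d}_t$ be its estimate at time $t$. The only probabilistic hypothesis is that of~\cite{diland}.

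$\overline{\textbf{(B.3)}}$ \textbf{Consistency:} $\overline{\mb d}_t\to\mb d^\ast$ a.s.\ as $t\to\infty$.

The coordinate $a_{ln}$ is a ratio of two simplex volumes, and it is computed from distances $\mb d$ as
\[
a_{ln}(\mb d)=\sqrt{|\Delta_{ln}(\mb d)|\,/\,|\Delta_l(\mb d)|},\qquad n\in\Theta_l.
\]
Here $\Delta_l$ is the Cayley--Menger determinant of $\Theta_l$, and $\Delta_{ln}$ is that of $\Theta_l$ with $n$ replaced by $l$. Both are polynomials in $\mb d$, and $\Delta_l(\mb d^\ast)\neq0$ by (A3). Hence $a_{ln}(\cdot)$ is continuous at $\mb d^\ast$.\footnote{Where the denominator vanishes, assign the value $0$. Any other rule that is finite everywhere, and exact and continuous at $\mb d^\ast$, serves equally well. The noisy coefficients need not be nonnegative or sum to one.} Writing $\mb P_t$ and $\mb B_t$ for the matrices built from the coefficients $a_{ln}(\overline{\mb d}_t)$, we get
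\begin{equation}\label{cont}
\mb P_t\to\mb P,\qquad \mb B_t\to\mb B\qquad\text{a.s.}
\end{equation}

\subsection{Algorithm}
From an arbitrary initial state, DILAND computes
\begin{equation}\label{alg}
\mb x^j(t+1)=(1-\alpha(t))\,\mb x^j(t)+\alpha(t)\left[\mb P_t\mb x^j(t)+\mb B_t\mb u^j\right],\qquad 1\leq j\leq m.
\end{equation}
We require of the weights that
\begin{equation}\label{wts}
\alpha(t)\geq0,\qquad \alpha(t)\leq1\ \text{for all large } t,\qquad \sum_t\alpha(t)=\infty .
\end{equation}

\begin{theorem}\label{thm}
Under (A3), $\overline{\text{(B.3)}}$, and~\eqref{wts}, the matrix $\mb I-\mb P$ is invertible, and the iterates~\eqref{alg} satisfy
\[
\mathbb P\left[\lim_{t\to\infty}\mb x^j(t)=(\mb I-\mb P)^{-1}\mb B\mb u^j=\mb x^{j\ast},\ \ j=1,\ldots,m\right]=1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app}. Theorem~3 of~\cite{diland} is the case $\alpha(t)\to0$.

\subsection{Discussion}\label{disc}
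The proof in~\cite{diland} is written for the weights $\alpha(t)=a/(t+1)^\delta$, and a footnote there asserts that $\alpha(t)\to0$ is necessary in general. Theorem~\ref{thm} shows that it is not needed for the iteration~\eqref{alg}. One may even take $\alpha(t)\equiv1$, that is, run DILOC with the latest distance estimates.

Reference~\cite{diland} also sketches an extension to unreliable communication. The update becomes
\begin{equation}\label{alg2}
x_l^j(t+1)=(1-\alpha(t))\,x_l^j(t)+\alpha(t)\sum_{n\in\Theta_l}\frac{\zeta_{ln}(t)}{q_{ln}}\,a_{ln}(\overline{\mb d}_t)\left(x_n^j(t)+v_{ln}^j(t)\right),\qquad l\in\Omega,
\end{equation}
where $x_k^j(t)=c_k^j$ for anchors $k$. We use the following precise form of that model.

\textbf{(B.1) Communication noise:} The variables $v_{ln}^j(t)$ have mean zero and uniformly bounded second moments.

\textbf{(B.2) Link failures:} The variable $\zeta_{ln}(t)\in\{0,1\}$ has mean $q_{ln}>0$.

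At each time $t$, the family of link variables, the family of noise variables, and the past are mutually independent. The past consists of the initial state, the distance estimates up to time $t$, and the link and noise variables before time $t$.

\begin{cor}\label{cor}
Assume (A3), $\overline{\text{(B.3)}}$, and (B.1)--(B.2) with the independence just stated. Let the weights be deterministic and satisfy~\eqref{wts} and $\sum_t\alpha^2(t)<\infty$. Then the iterates~\eqref{alg2} converge a.s.\ to the true sensor locations.
\end{cor}

Appendix~\ref{app2} proves this by a change of variables. It plays no part in the proof of Theorem~\ref{thm}.

{\bf Remark.} If the last clause of (A3) is dropped, two coincident sensors may give each other coefficient one. Then $\mb I-\mb P$ is singular, and the limit in the theorem is undefined. This is the only obstruction: the conclusion holds without that clause whenever $\mb I-\mb P$ is invertible. Indeed, $\mb P$ is nonnegative with row sums at most one, so $(\mb I-s\mb P)^{-1}\mb 1=\sum_{k\geq0}s^k\mb P^k\mb 1\geq\mb 1$ entrywise for $0\leq s<1$. Letting $s\uparrow1$ gives $\mb w:=(\mb I-\mb P)^{-1}\mb 1\geq\mb 1$, and $\mb P\mb w=\mb w-\mb 1$. With this $\mb w$ in~\eqref{norm}, Lemma~\ref{contr} holds with $2\lambda=1/\max_l w_l$, and the proof of Theorem~\ref{thm} is unchanged.

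\section{Example}\label{ex}
Lemma~\ref{contr} bounds the contraction factor of $\mb P$ by $1-h^2/R^2$. Here $h$ is the least distance from a sensor to a node of its triangulation set, and $R$ is the radius of an open ball containing all the nodes. This bound can be nearly tight.

Take $m=1$, anchors at $\pm(M+1)/2$, and $M$ sensors at unit spacing between them, each triangulated by the two adjacent nodes. Then $h=1$, and our margin $h^2/R^2$ tends to $4/(M+1)^2$ as $R\downarrow(M+1)/2$. The matrix $\mb P$ has entries $1/2$ next to the diagonal and zeros elsewhere, so it has the eigenvalue
\[
\cos\frac{\pi}{M+1}\ \geq\ 1-\frac{\pi^2}{2(M+1)^2}.
\]
For this network, no choice of norm improves the limiting margin by more than a factor $\pi^2/8<1.24$.

\section{Conclusions}\label{conc}
For a triangulated network, the barycentric identities show directly that the system matrix contracts an explicit norm. With consistent distance estimates and error-free communication, a.s.\ convergence of DILAND then follows from one scalar inequality, for all weights satisfying~\eqref{wts}. The norm depends on the unknown locations, but it appears only in the analysis, and the sensors never compute it.

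\appendices
\section{Convergence of DILAND}\label{app}
Choose $R$ with $R>|\mb c_n|$ for every node $n$. Define
\begin{equation}\label{norm}
w_n=R^2-|\mb c_n|^2\in(0,R^2],\qquad \|\mb y\|=\max_{l\in\Omega}\frac{|y_l|}{w_l}\quad(\mb y\in\mathbb R^M),
\end{equation}
and give matrices the induced norm. Let $h=\min\{|\mb c_n-\mb c_l|: l\in\Omega,\ n\in\Theta_l\}$, which is positive by (A3), and put $\lambda=h^2/(2R^2)$.

\begin{lem}\label{contr}
Under (A3), $\|\mb P\|\leq1-2\lambda$. In particular, $0<\lambda\leq1/2$.
\end{lem}
\begin{IEEEproof}
Expanding the square and using~\eqref{bary} gives the variance identity
\[
\sum_{n\in\Theta_l}a_{ln}|\mb c_n-\mb c_l|^2=\sum_{n\in\Theta_l}a_{ln}|\mb c_n|^2-|\mb c_l|^2=w_l-\sum_{n\in\Theta_l}a_{ln}w_n .
\]
The left side is at least $h^2$. Hence, if $\|\mb y\|\leq1$, then for every sensor $l$,
\[
|(\mb P\mb y)_l|\leq\sum_{n\in\Theta_l}a_{ln}w_n\leq w_l-h^2\leq(1-2\lambda)\,w_l ,
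\]
where the last step uses $w_l\leq R^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
Since $\|\mb P\|<1$, the matrix $\mb I-\mb P$ is invertible, and~\eqref{fix} gives $\mb x^{j\ast}=(\mb I-\mb P)^{-1}\mb B\mb u^j$. Fix a sample path on which~\eqref{cont} holds, and fix $j$. By~\eqref{fix} and~\eqref{alg}, the error $\mb e(t)=\mb x^j(t)-\mb x^{j\ast}$ obeys
\begin{equation}\label{err}
\mb e(t+1)=(1-\alpha(t))\,\mb e(t)+\alpha(t)\left[\mb P_t\mb e(t)+\mb r_t\right],\qquad \mb P_t\to\mb P,\quad \mb r_t\to\mb 0,
\end{equation}
where $\mb r_t=(\mb P_t-\mb P)\mb x^{j\ast}+(\mb B_t-\mb B)\mb u^j$.

Let $\varepsilon>0$. By~\eqref{wts}, \eqref{err}, and Lemma~\ref{contr}, there is a $T$ such that $\alpha(t)\leq1$, $\|\mb P_t\|\leq1-\lambda$, and $\|\mb r_t\|\leq\lambda\varepsilon$ for all $t\geq T$. For these $t$, the triangle inequality in~\eqref{err} gives
\[
\|\mb e(t+1)\|-\varepsilon\leq(1-\lambda\alpha(t))\left(\|\mb e(t)\|-\varepsilon\right).
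\]
Iterating, and using $0\leq1-\lambda\alpha(t)\leq\exp(-\lambda\alpha(t))$, we obtain
\[
\|\mb e(t)\|\leq\varepsilon+\|\mb e(T)\|\exp\Big(-\lambda\sum_{s=T}^{t-1}\alpha(s)\Big),\qquad t\geq T.
\]
The sum diverges, so $\limsup_t\|\mb e(t)\|\leq\varepsilon$. As $\varepsilon$ is arbitrary, $\mb e(t)\to\mb 0$.
\end{IEEEproof}

\section{Link Failures and Communication Noise}\label{app2}
The last paragraph of Appendix~\ref{app} shows that any sequence obeying a recursion of the form~\eqref{err} for large $t$ tends to zero. We bring~\eqref{alg2} to that form by absorbing the tails of the noise series into the state. This is the perturbed state method of stochastic approximation~\cite{ky}. We use one outside fact: a martingale bounded in $L^2$ converges a.s.~\cite[Ch.~12]{williams}.

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
Fix $j$, and define $\mb e(t)$ and $\mb r_t$ as in Appendix~\ref{app}. Put $g_{ln}(t)=\zeta_{ln}(t)/q_{ln}$. Let $\mb N_t$ be the $M\times M$ matrix with entries $a_{ln}(\overline{\mb d}_t)(g_{ln}(t)-1)$ for $n\in\Theta_l\cap\Omega$, and zeros elsewhere. Let $\mb f_t$ be the vector with entries
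\[
(\mb f_t)_l=\sum_{n\in\Theta_l}a_{ln}(\overline{\mb d}_t)\left[(g_{ln}(t)-1)\,c_n^j+g_{ln}(t)\,v_{ln}^j(t)\right].
\]
With $\mb G_t=\mb P_t+\mb N_t-\mb I$, the update~\eqref{alg2} reads
\[
\mb e(t+1)=\mb e(t)+\alpha(t)\left[\mb G_t\mb e(t)+\mb r_t+\mb f_t\right].
\]

The series $\sum_t\alpha(t)\mb N_t$ and $\sum_t\alpha(t)\mb f_t$ converge a.s. To see this, fix an integer $K$ and replace $a_{ln}(\overline{\mb d}_t)$ by zero whenever its modulus exceeds $K$. The modified $\mb N_t$ and $\mb f_t$ have mean zero given the past, and uniformly bounded second moments. Since $\sum_t\alpha^2(t)<\infty$, the modified partial sums are martingales bounded in $L^2$, so they converge a.s. By~\eqref{cont}, on almost every path there is a $K$ for which nothing is modified.

Fix a path on which~\eqref{cont} holds and both series converge. On it $\mb G_t$ is bounded, and the tails
\[
\mb S_t=\sum_{k\geq t}\alpha(k)\mb N_k,\qquad \mb s_t=\sum_{k\geq t}\alpha(k)\mb f_k
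\]
tend to zero. Set $\mb z(t)=\mb e(t)+\mb s_t$ and $\mb y(t)=(\mb I+\mb S_t)\mb z(t)$. From $\mb s_{t+1}=\mb s_t-\alpha(t)\mb f_t$ and $\mb S_{t+1}=\mb S_t-\alpha(t)\mb N_t$ we get, in turn,
\begin{align*}
\mb z(t+1)&=\mb z(t)+\alpha(t)\left[\mb G_t\mb z(t)+\mb r_t-\mb G_t\mb s_t\right],\\
\mb y(t+1)&=\mb y(t)+\alpha(t)\left[(\mb P_t-\mb I+\mb S_{t+1}\mb G_t)\,\mb z(t)+(\mb I+\mb S_{t+1})(\mb r_t-\mb G_t\mb s_t)\right].
\end{align*}
For large $t$ the matrix $\mb I+\mb S_t$ is invertible. Thus $\mb y(t)$ obeys~\eqref{err} with $\mb P_t$ and $\mb r_t$ replaced by
\[
\mb I+(\mb P_t-\mb I+\mb S_{t+1}\mb G_t)(\mb I+\mb S_t)^{-1}\to\mb P,\qquad (\mb I+\mb S_{t+1})(\mb r_t-\mb G_t\mb s_t)\to\mb 0 .
\]
Hence $\mb y(t)\to\mb 0$, and so $\mb e(t)=(\mb I+\mb S_t)^{-1}\mb y(t)-\mb s_t\to\mb 0$.
\end{IEEEproof}

\end{document}
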